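# Secrecy Capacity of Hierarchically Clustered Distributed Storage in the Bandwidth-Limited Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed storage systems (DSSs) whose nodes are grouped into nested clusters, such as racks, pods and sites. We work in the bandwidth-limited regime, where a node can store all that it downloads during repair. Against an eavesdropper who reads the stored and downloaded data of any $l$ nodes, we prove that the secrecy capacity equals the cut-set bound. The hierarchy may have any depth and any cluster sizes, and each cluster has its own symmetric repair bandwidth. The capacity is achieved by linear exact-repair codes whose keys the data collector need not recover. In the same regime, we determine the secrecy capacity of the cluster-restricted model of Choi, Sohn, Yoon and Moon. That model has equal racks, all surviving nodes as helpers, and intra-rack bandwidth at least as large as cross-rack bandwidth. Finally, two eight-node examples show that the cut-set bound can be unachievable at every storage size if the bandwidths are not hierarchical, or if a cluster-restricted eavesdropper faces unequal racks.

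## I. Introduction

A distributed storage system keeps a file on $n$ unreliable nodes so that any $k$ of them can recover it. A failed node is replaced by a newcomer, which downloads data from surviving nodes [2]. These downloads are a security risk, since an intruder at a newcomer sees all of them.

Pawar, El Rouayheb and Ramchandran [3] gave a cut-set bound on the amount of data that can be hidden from an eavesdropper who reads $l$ nodes. For homogeneous systems the bound is tight in the bandwidth-limited regime. This was shown in [3] for $n-1$ helpers, and by Shah, Rashmi and Kumar [4] for any number of helpers.

Real systems are not homogeneous, because nodes in one rack can exchange more data than nodes in different racks. Without an eavesdropper, the capacity of such systems was found in [6] and minimum-bandwidth codes were built in [7]. Choi, Sohn, Yoon and Moon [1] introduced two eavesdroppers for this setting. The *node-restricted* eavesdropper taps rack switches, and its bandwidth-limited capacity was settled in [8]. The *cluster-restricted* eavesdropper reads $l$ nodes in at most $L_c$ racks. For this one, [1] states an upper bound with a proof sketch, and we know of no matching construction. Related work covers collectors and eavesdroppers that take whole clusters [9], secure locally repairable codes [10], and upper bounds for general heterogeneous systems [11].

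The usual construction places a wiretap code [12] in front of a storage code, and the collector decodes both the file and the keys. Its rate is what the weakest collector sees minus what the strongest eavesdropper sees. In a clustered system these two behave differently: the weakest collector is packed into a few racks, while the strongest eavesdropper spreads over many. She may then see more symbols than the collector does. Moreover, in networks with unequal links the cut-set bound on secrecy is in general not achievable [13].

The main contribution of this paper is to show that a hierarchical structure removes this obstacle.

- In the bandwidth-limited regime, the cut-set bound against any $l$ nodes is achievable in every hierarchical system, for every family of data collectors (Theorem 1). The bandwidth-limited results of [3], [4] are the case of a single cluster.
- In the same regime, we give the secrecy capacity of the cluster-restricted model of [1] in closed form (Theorem 2). It can be positive where the usual construction stores nothing.
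- The hierarchy in Theorem 1 and the equal rack sizes in Theorem 2 cannot be dropped, even if storage is unlimited and repair is functional, nonlinear and randomized (Theorem 3).

Our inner code superposes product-matrix codes [5], one family per cluster, in the way that [7] superposes global and local symbols. The new ingredient is the choice of the key space. It has two antecedents in spirit: the greedy structure of laminar concave functions [14], and the stacking of threshold layers in non-perfect secret sharing [15]. All proofs are self-contained.

Section II describes the model and the cut-set bound. Sections III and IV treat the two eavesdroppers. Section V gives the counterexamples, and Section VI concludes.

## II. Backgrounds

### A. Hierarchical Distributed Storage Systems

Nodes occupy positions $[n]=\{1,\dots,n\}$, and a newcomer takes the position of the node it replaces. A *hierarchy* is a family $\mathcal T$ of subsets of $[n]$, called clusters, any two of which are nested or disjoint. Each cluster $T$ has a bandwidth $b_T\ge0$ and a number of helpers $1\le d_T\le |T|-1$.

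When position $v$ fails, a set $H_T\subseteq T\setminus\{v\}$ of $d_T$ helpers is specified for each cluster $T\ni v$. Node $u$ sends the newcomer a message of size $\sum_{T:\,u\in H_T}b_T$. The system must work for every sequence of failures and every choice of these sets. The total download is
$$\gamma_v=\sum_{T\ni v}b_Td_T .$$
Position $v$ has storage size $\alpha_v$. The *bandwidth-limited regime* is $\alpha_v\ge\gamma_v$ for all $v$.

If $d_T=|T|-1$ for all $T$, then $u$ sends $\beta_{uv}=\sum_{T\ni u,v}b_T$ to $v$. This covers every tree network in which the bandwidth of a pair depends only on its lowest common switch and does not increase toward the root.

The file $M$ must be recoverable at all times from the nodes at any $K\in\mathcal K$. Here $\mathcal K$ is a given nonempty family of nonempty sets. The standard choice is all sets of size $k$.

The source may encode at random. Each message is a function of the sender's content and fresh private randomness. The content of a newcomer is a function of its download and fresh private randomness. These functions may be nonlinear and may depend on the history of failures and helper sets. Surviving nodes keep their contents. Sizes and entropies are measured in a common unit, whose length in bits the designer chooses.

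### B. Eavesdropper Model and Secrecy Capacity

As in [3], the *unrestricted* eavesdropper chooses at most $l$ nodes among all that have ever been active, and reads what they stored and downloaded. The *cluster-restricted* eavesdropper of [1] must in addition choose her nodes from at most $L_c$ racks. A scheme is secure if every admissible view is independent of $M$. The secrecy capacity $C_s$ is the supremum of $H(M)$ over secure schemes.

### C. Cut-Set Bound

Write $x^+=\max\{x,0\}$, and for $A\subseteq[n]$ define
$$f(A)=\sum_{T\in\mathcal T}b_T\sum_{i=1}^{|A\cap T|}(d_T-i+1)^+. \tag{1}$$
When $d_T=|T|-1$ for all $T$, this is the sum of $\beta_{uv}$ over the pairs $\{u,v\}$ that meet $A$.

Private randomness is handled by the following observation. If $M$ is a function of $(S,Z,R)$ and $R$ is independent of $(M,S)$, then
$$H(M\mid S)=H(M\mid S,R)\le H(Z\mid S). \tag{2}$$

The next lemma is the cut argument of [2], [3].

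**Lemma 1.** Let $E\subseteq K\in\mathcal K$, and let $W_E$ be the initial contents at $E$. Then $H(M\mid W_E)\le f(K)-f(E)$.

*Proof.* Let the positions of $K\setminus E$ fail one after another. When $v$ fails, let $P$ consist of $E$ and the positions already repaired, and put as many members of $P$ as possible into each $H_T$. The messages from outside $P$ have total size
$$\sum_{T\ni v}b_T(d_T-|P\cap T|)^+=f(P\cup\{v\})-f(P).$$
Let $Z$ collect these messages over all the repairs, so that $H(Z)\le f(K)-f(E)$. The final contents at $K$, and hence $M$, are functions of $W_E$, $Z$ and private randomness. Apply (2). ∎

The *cut-set bound* is the minimum of $f(K)-f(E)$ over all $K\in\mathcal K$ and all $E\subseteq K$ that the eavesdropper may choose. By Lemma 1 it is an upper bound on $C_s$.

## III. Unrestricted Eavesdropper Model

**Theorem 1.** (Unrestricted eavesdropper: secrecy capacity in the bandwidth-limited regime) For every hierarchical DSS with $\alpha_v\ge\gamma_v$ for all $v$, every collector family $\mathcal K$ and every $l$,
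$$C_s=\min_{K\in\mathcal K}\ \min_{E\subseteq K,\ |E|\le l}\ \{f(K)-f(E)\}. \tag{3}$$
If the $b_T$ are integers, (3) is attained by a linear exact-repair code over any finite field with at least $2^n$ elements, with one field symbol per unit.

The converse is Lemma 1. For achievability we build a single key space whose restriction to any set $A$ is exactly as large as what the best $l$ nodes *of $A$* store. Each collector then loses only what an eavesdropper among its own nodes could see.

### A. Peelable Codes

Fix a field $\mathbb F$ of size $q\ge2^n$. A *code on* $U\subseteq[n]$ is a subspace $X\subseteq\prod_{v\in U}\mathbb F^{s_v}$, where the $s_v$ are non-negative integers. For $A\subseteq U$, let $X|_A$ be its restriction to the positions in $A$, and let $r_A(X)=\dim X|_A$.

**Lemma 2.** Given fewer than $2^n$ linear maps defined on $X$, there is a sequence $x_1,x_2,\dots$ in $X$ such that each given map $\psi$ sends the first $\operatorname{rank}\psi$ terms to a basis of its image.

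*Proof.* Draw the terms independently and uniformly. For a map of rank $r$, the failure probability is at most $\sum_{i=1}^r q^{-i}<1/(q-1)$. There are at most $q-1$ maps, so the union bound applies. ∎

**Definition.** A code $X$ on $U$ is *peelable* if it has a chain of subcodes $X=X_0\supseteq X_1\supseteq\cdots$ with the following property. Every $A\subseteq U$ has an ordering $v_1,\dots,v_{|A|}$ whose *increments*
$$\omega_i(A)=r_{\{v_1,\dots,v_i\}}(X)-r_{\{v_1,\dots,v_{i-1}\}}(X)$$
are non-increasing in $i$ and satisfy
$$r_A(X_\lambda)=\sum_{i=1}^{|A|}(\omega_i(A)-\lambda)^+\qquad\text{for all integers }\lambda\ge0. \tag{4}$$

The chain is the same for all $A$. Taking $A=U$ shows that $X_\lambda=0$ for large $\lambda$.

The basic example is the product-matrix code $P(U,d)$ of [5], which we write in polynomial form. Fix distinct elements $a_v\in\mathbb F$. A codeword comes from a symmetric polynomial $F(x,y)$ of degree less than $d$ in each variable. Position $v$ stores the $d$ coefficients of $F(a_v,y)$. To repair $v$, each of $d$ helpers $u$ sends $F(a_u,a_v)=F(a_v,a_u)$, and the newcomer interpolates. Repair is exact, and the download is a function of the stored content.

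**Lemma 3.** $P(U,d)$ is peelable. Every ordering of every set has increments $\rho_i=(d-i+1)^+$.

*Proof.* Let $P_\lambda$ be the subcode given by polynomials of degree less than $e=(d-\lambda)^+$ in each variable. These polynomials form a space of dimension $\binom{e+1}2$.

Put $p_A(x)=\prod_{v\in A}(x-a_v)$. The codeword of $F$ vanishes on $A$ exactly when $p_A(x)$ divides $F$. By symmetry, this means that $F=p_A(x)p_A(y)G$ with $G$ symmetric of degree less than $e-|A|$ in each variable. Therefore
$$r_A(P_\lambda)=\binom{e+1}2-\binom{(e-|A|)^++1}2=\sum_{i=1}^{|A|}(\rho_i-\lambda)^+ .$$
The case $\lambda=0$ identifies the increments. ∎

Equation (4) removes the same amount from every increment. The central step is that later increments can be made to lose more than earlier ones. A *price sequence* is a sequence $\pi_1\le\dots\le\pi_n$ with values in $\{0,1,2,\dots\}\cup\{\infty\}$.

**Lemma 4.** A peelable code $X$ on $U$ has subcodes $X[\pi]$, one for each price sequence, such that $X[\pi]\supseteq X[\pi']$ whenever $\pi\le\pi'$ termwise, and
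$$r_A(X[\pi])=\sum_{i=1}^{|A|}(\omega_i(A)-\pi_i)^+\qquad\text{for all }A\subseteq U. \tag{5}$$

*Proof.* Set $\omega_j(A)=0$ for $|A|<j\le n$. By (4), the natural map $X_\lambda\to X_\lambda|_A\,/\,X_{\lambda+1}|_A$ has rank $\#\{j:\omega_j(A)>\lambda\}$. The indices counted here form an initial segment.

For each $\lambda$, apply Lemma 2 to these maps, over all nonempty $A$, to obtain $x_{\lambda,1},\dots,x_{\lambda,n}\in X_\lambda$. Downward induction on $\mu$ shows that, for every $A$ and $\mu$,
$$\{\,x_{\lambda,j}|_A:\ \mu\le\lambda<\omega_j(A)\,\}\ \text{ is a basis of }X_\mu|_A. \tag{6}$$
Define
$$X[\pi]=\operatorname{span}\{x_{\lambda,j}:\lambda\ge\pi_j\}.$$
The inclusion property is immediate.

Fix $A$ and write $\omega_j=\omega_j(A)$. Let $J$ be the set of pairs $(\lambda,j)$ with $\pi_j\le\lambda<\omega_j$. Its size is the right side of (5). By (6), the vectors $x_{\lambda,j}|_A$ indexed by $J$ are independent. It remains to show that they span $X[\pi]|_A$.

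Any other generator $x_{\mu,i}$ has $\mu\ge\pi_i$ and $\mu\ge\omega_i$. By (6), its restriction to $A$ is a combination of vectors $x_{\lambda,j}|_A$ with $\mu\le\lambda<\omega_j$. For such a pair, $\omega_j>\omega_i$, so $j<i$. Hence $\pi_j\le\pi_i\le\mu\le\lambda$, and $(\lambda,j)\in J$. ∎

For two codes on the same set, the *superposition* $X\oplus P$ stores one codeword of each. Lemma 4 lets peelability pass up the hierarchy.

**Lemma 5.**

(a) If $X$ and $X'$ are peelable codes on disjoint sets $U$ and $U'$, then $X\times X'$ is peelable on $U\cup U'$.

(b) If $X$ is peelable on $U$, then so is $X\oplus P(U,d)$.

*Proof.* (a) Use the chain $X_\lambda\times X'_\lambda$. Order $A$ by merging the orderings of $A\cap U$ and $A\cap U'$ so that the increments are non-increasing. Ranks add, so (4) holds.

(b) Keep the ordering of $A$ given by $X$. By Lemma 3, the new increments are $\omega_i(A)+\rho_i$, and they are non-increasing. Put
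$$\pi^\lambda_i=(\lambda-\rho_i)^+,\qquad Y_\lambda=X[\pi^\lambda]\oplus P_\lambda .$$
Since $\rho_i$ is non-increasing, $\pi^\lambda$ is a price sequence. It is non-decreasing in $\lambda$, so the $Y_\lambda$ form a descending chain. By (5) with $A=U$ we have $X[\pi^0]=X$, so $Y_0$ is the whole code. Finally,
$$r_A(Y_\lambda)=\sum_{i=1}^{|A|}\Big[\big(\omega_i(A)-(\lambda-\rho_i)^+\big)^++(\rho_i-\lambda)^+\Big]=\sum_{i=1}^{|A|}(\omega_i(A)+\rho_i-\lambda)^+ .$$
The last equality holds term by term, as one sees by separating the cases $\lambda\le\rho_i$ and $\lambda>\rho_i$. ∎

### B. Proof of Theorem 1

It suffices to treat integer $b_T$. In general, let one unit be $s$ field symbols, use the integers $\lfloor sb_T\rfloor$, and let $s\to\infty$. This loses nothing, because (3) is continuous and homogeneous in the $b_T$. Let $B$ denote the right side of (3).

*Inner code.* Let $X$ be the code on $[n]$ that stores $b_T$ codewords of $P(T,d_T)$ on each cluster $T$. Position $v$ stores $\gamma_v$ symbols. Repairing the components separately respects the bandwidths, and each download is a function of the newcomer's content. By Lemma 3, $r_A(X)=f(A)$.

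The code $X$ is peelable. To see this, start with the zero code on each single position and process the clusters in order of increasing size. At cluster $T$, the codes built so far inside $T$ live on disjoint sets that partition $T$. Join them by Lemma 5(a), and then apply Lemma 5(b) $b_T$ times. At the end, join the remaining codes by Lemma 5(a).

*Key space.* Let $\pi_i=0$ for $i\le l$ and $\pi_i=\infty$ for $i>l$, and put $Q=X[\pi]$. By (5),
$$r_A(Q)=f(E_A), \tag{7}$$
where $E_A$ consists of the first $\min\{l,|A|\}$ positions in the ordering of $A$.

*Encoding.* For $K\in\mathcal K$, the natural map $X\to X|_K\,/\,Q|_K$ has rank $f(K)-f(E_K)\ge B$. Lemma 2 gives $y_1,\dots,y_B\in X$ whose images under each of these maps are independent. To store a uniform file $M\in\mathbb F^B$, the source draws an independent uniform $z\in Q$ and distributes
$$c=M_1y_1+\dots+M_By_B+z.$$

*Recovery.* A collector at $K$ reduces $c|_K$ modulo $Q|_K$ and solves for $M$. Repair is exact, so this works at all times.

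*Secrecy.* The compromised nodes occupy a set $E$ of at most $l$ positions, and the eavesdropper's view is a function of $c|_E$. By (7), $r_E(Q)=f(E)$, so $Q|_E=X|_E$. Thus $c|_E$ is uniform on $X|_E$ for every value of $M$. ∎

### C. Examples and Discussions

A small example shows what the keys do. Take at least three racks of three nodes, with unit bandwidth inside racks and none across. Let $k=6$ and $l=3$. Two full racks hold six symbols, and so do three nodes in different racks, so the usual construction has rate zero. Formula (3) gives $C_s=1$.

To attain it, give rack $j$ the three symbols $z_j$, $z_j+t_j$ and $z_j+t'_j$, and let its three nodes store the three different pairs. Here $z_j$ is a key used only in rack $j$. One node reveals one combination of $(t_j,t'_j)$, and two or three nodes reveal both. Hence any six nodes obtain at least four combinations, and any three nodes obtain at most three. It now suffices to let the $t_j,t'_j$ be generic combinations of one file symbol and three global keys.

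In deeper hierarchies, securing each level separately can lose rate. Take two pods, each with four racks of two nodes. Let $b_T=1$ for pods and $b_T=2$ for racks, with $d_T=|T|-1$, $k=10$ and $l=5$. Formula (3) gives $10$ for the pod level alone and $0$ for the rack level alone, but $12$ for the whole system.

The code of Theorem 1 stays secure if the eavesdropper remains at her $l$ positions forever and also reads their outgoing messages, since her view is still a function of $c|_E$. The same construction also handles partial leakage.

**Corollary 1.** Consider the systems of Theorem 1, and let $0\le\pi_1\le\dots\le\pi_n\le\infty$. Suppose that, for each $j\le n$, any $j$ nodes may reveal at most $\pi_1+\dots+\pi_j$ units of information about $M$. Then the supremum of $H(M)$ is
$$\min_{K\in\mathcal K}\ \min_{E\subseteq K}\ \{f(K)-f(E)+\pi_1+\dots+\pi_{|E|}\}.$$

*Proof.* The converse follows from Lemma 1 and $H(M)=I(M;W_E)+H(M\mid W_E)$.

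For achievability, scale and round down the $b_T$ and $\pi_i$ as before, and encode with $Q=X[\pi]$. Then
$$I(M;c|_A)\le f(A)-r_A(Q)=\sum_{i\le|A|}\min\{\omega_i(A),\pi_i\},$$
which is within the allowance. For $A=K$, the same sum is the dimension of $X|_K/Q|_K$. It equals $f(K)-f(E)+\pi_1+\dots+\pi_{|E|}$, where $E$ is the initial segment of the ordering of $K$ on which $\omega_i(K)>\pi_i$. ∎

## IV. Cluster-Restricted Eavesdropper Model

### A. Secrecy Capacity

The system of [1] has $L\ge2$ racks of $n_I=n/L\ge2$ nodes. Every survivor helps in a repair. It sends $\beta_I$ inside its rack and $\beta_c\le\beta_I$ across racks, so $\gamma=(n_I-1)\beta_I+(n-n_I)\beta_c$. Any $k$ nodes must recover the file. This is the hierarchy with $b_{[n]}=\beta_c$, with $b_T=\beta_I-\beta_c$ for each rack, and with $d_T=|T|-1$ throughout.

**Theorem 2.** (Cluster-restricted eavesdropper: secrecy capacity with equal racks in the bandwidth-limited regime) In this system, let $\alpha\ge\gamma$, and let the eavesdropper read $l\le\min\{k,n_IL_c\}$ nodes in at most $L_c$ racks. Then
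$$C_s=\beta_c\sum_{i=l+1}^k(n-i)+(\beta_I-\beta_c)\sum_{i=1}^{n_I}(n_I-i)(g_i-e_i), \tag{8}$$
where
$$g_i=\begin{cases}\lfloor k/n_I\rfloor+1,& i\le k\bmod n_I\\ \lfloor k/n_I\rfloor,&\text{otherwise,}\end{cases}\qquad e_i=\min\Big\{L_c,\ g_i,\ l-\sum_{j<i}e_j\Big\}.$$

For $\alpha\ge\gamma$, the bound of [1, Theorem 2] rearranges to (8), its $f(i)$ being our $e_i$. (In the middle case of $f_2$ there, the factor $\lfloor k/n_I\rfloor$ should be read as $\lfloor k/n_I\rfloor+1$, so that the values sum to $l$.)

*Proof.* Let $s_t(A)=\sum_T\min\{|A\cap T|,t\}$, the sum being over racks. Since $\sum_{i=1}^a(n_I-i)=\sum_{t=1}^{n_I-1}\min\{a,t\}$ for $a\le n_I$, we have
$$f(A)=\beta_c\sum_{i=1}^{|A|}(n-i)+(\beta_I-\beta_c)\sum_{t=1}^{n_I-1}s_t(A). \tag{9}$$

Draw the racks as the columns of an array. Let $K^*$ contain the first $g_i$ cells of each row $i$, and let $E^*$ contain the first $e_i$ cells. Then $E^*\subseteq K^*$, $|K^*|=k$, $|E^*|=l$, and $E^*$ meets at most $L_c$ racks. Both $g_i$ and $e_i$ are non-increasing, so
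$$s_t(K^*)=\sum_{i\le t}g_i,\qquad s_t(E^*)=\sum_{i\le t}e_i=\min\Big\{l,\sum_{i\le t}\min\{L_c,g_i\}\Big\}. \tag{10}$$
By (9) and (10), the right side of (8) is $f(K^*)-f(E^*)$. Lemma 1 gives the converse.

For achievability, we first note that
$$s_t(K)\ge s_t(K^*)\qquad\text{whenever }|K|=k. \tag{11}$$
Indeed, if two racks are partly filled by $K$, move an element of $K$ from the one with fewer elements to the other, breaking ties arbitrarily. By concavity of $\min\{\cdot,t\}$, this does not increase $s_t$. The process ends with the rack occupancies of $K^*$.

Case 1) $L_c>\lfloor k/n_I\rfloor$.

Here (10) gives $s_t(E^*)=\min\{l,s_t(K^*)\}$. For any $E\subseteq K$ with $|E|\le l$ and $|K|=k$,
$$s_t(K)-s_t(E)\ge(s_t(K)-l)^+\ge(s_t(K^*)-l)^+=s_t(K^*)-s_t(E^*).$$
By (9), the pair $(K^*,E^*)$ attains the minimum in (3). Theorem 1 therefore achieves (8), even against an unrestricted eavesdropper.

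Case 2) $L_c\le\lfloor k/n_I\rfloor$.

Here $s_t(E^*)=\min\{l,tL_c\}\ge s_t(E)$ for every admissible $E$, so $f(E)\le f(E^*)$. By (11), $f(K)\ge f(K^*)$ for every collector. In this case the usual construction suffices.

Reduce to integer bandwidths as before, and apply Lemma 2 to all the restriction maps of the inner code $X$. Store $\sum_{i\le f(K^*)}m_ix_i$, where the first $f(E^*)$ coefficients $m_i$ are uniform keys and the others form the file. On any admissible $E$ the key vectors span $X|_E$, which gives secrecy. On any $K$ all $f(K^*)$ vectors are independent, which gives recovery. ∎

### B. Discussions on Cluster-Restricted Eavesdropper

The capacity (8) does not depend on $L_c$ once $L_c\ge\lceil k/n_I\rceil$. Access to further racks can give the eavesdropper more symbols, but it costs the designer nothing. For example, let $n=100$, $L=10$, $k=30$, $l=16$, $\beta_I=1$ and $\beta_c=0$. The weakest collector holds $135$ symbols. With $L_c\ge8$ the eavesdropper obtains at least $136$, so under an outer MDS code of dimension $135$ she recovers the entire file. The capacity is nevertheless $26$ for every $L_c\ge3$.

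Formula (8) also shows how best to divide a fixed repair bandwidth $\gamma$, subject to $0\le\beta_c\le\beta_I$. The formula is linear, so either symmetric repair or purely local repair is optimal. Suppose that $n_I$ divides $k$ and that $l=n_IL_c<k$. The two choices then give, respectively,
$$\frac{(k-l)\gamma}{2}\cdot\frac{2n-k-l-1}{n-1}\qquad\text{and}\qquad\frac{(k-l)\gamma}2 .$$
For these parameters, purely local repair is strictly better exactly when $k+l>n$.

## V. Systems Below the Cut-Set Bound

In this section all survivors help, with arbitrary symmetric bandwidths $\beta_{uv}$. We let $f(A)$ be the total bandwidth of the pairs that meet $A$. Lemma 1 holds with the same proof.

**Theorem 3.** (Limits of the cut-set bound) The following hold however large the storage sizes are.

(a) Take two racks of sizes $3$ and $5$, with $\beta_I=1$, $\beta_c=0$ and $k=4$. For a cluster-restricted eavesdropper with $l=2$ and $L_c=1$, the cut-set bound is $3$, but $C_s\le8/3$.

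(b) There is a non-hierarchical system with symmetric bandwidths, $n=8$, $k=3$ and an unrestricted eavesdropper with $l=1$, for which the cut-set bound is $9$ but $C_s\le53/6$.

*Proof.* Fix a secure scheme and let $B=H(M)$. Write $W_x$ for the initial content at position $x$, and $D_x$ for the download in the first repair at $x$.

(a) Let the racks be $\{a,b,c\}$ and $\{1,\dots,5\}$. If $K$ has $0,1,2,3$ nodes in the small rack, then $f(K)=10,11,10,7$, respectively. The largest admissible values of $f(E)$ with $E\subseteq K$ are $7,7,7,4$. So the cut-set bound is $3$.

Let the positions $a,b,c,3,4$ fail in this order. Let $Y$ consist of $D_a$ and the message from the original node $c$ to the newcomer at $b$. Then $H(Y)\le3$. Since $Y$ is produced from $(W_b,W_c)$ and private randomness, it is independent of $M$. The pair $(W_1,D_3)$ is also independent of $M$, because it is seen at two nodes of one rack.

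The new contents at $a,b,c$ are produced from $Y$ and private randomness. Applying (2) to the collectors $\{a,b,c,1\}$ and $\{a,b,c,3\}$ gives
$$H(M\mid Y,W_1)=H(M\mid Y,D_3)=0.$$
Therefore
$$I(Y;W_1\mid M)=I(Y;W_1,M)\ge I(Y;M\mid W_1)=B,$$
and likewise $I(Y;D_3\mid M)\ge B$. It follows that
$$2B\le I(Y;W_1,D_3\mid M)+I(W_1;D_3\mid M)\le3+I(W_1;D_3).$$
Since $H(D_3)\le4$, we obtain $H(D_3\mid W_1)\le7-2B$.

The final contents at $\{1,2,3,4\}$ are produced from $W_1$, $W_2$, $D_3$, the unit message from $5$ to $4$, and private randomness. By secrecy and (2),
$$B=H(M\mid W_1,W_2)\le H(D_3\mid W_1)+1\le8-2B.$$
Hence $B\le 8/3$.

(b) Name the positions $z,p,u,v,v',w_1,w_2,w_3$. The nonzero bandwidths are, for all $i$ and all $j\ne i$,
$$\beta_{zp}=5,\qquad \beta_{uv}=\beta_{uv'}=3,\qquad \beta_{vw_i}=\beta_{v'w_i}=2,\qquad \beta_{zw_i}=\beta_{pw_i}=\beta_{w_iw_j}=1 .$$
For a pair $A$ and a third position $x$, we have $f(A\cup\{x\})-f(\{x\})=f(A)-\beta(x,A)$, where $\beta(x,A)=\sum_{y\in A}\beta_{xy}$. The table lists all pairs up to symmetry, and shows that the cut-set bound is $9$.

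| $A$ | $zp$ | $pw_1$ | $pu$ | $pv$ | $w_1w_2$ | $w_1u$ | $w_1v$ | $uv$ | $vv'$ |
|---|---|---|---|---|---|---|---|---|---|
| $f(A)$ | 11 | 15 | 14 | 17 | 15 | 14 | 15 | 12 | 18 |
| $\max_x\beta(x,A)$ | 2 | 6 | 5 | 5 | 4 | 5 | 3 | 3 | 6 |

Let the positions $z,p,w_1,w_2,w_3,u,v,u$ fail in this order. Let $R$ be all the private randomness drawn after $D_z$ is delivered. It is independent of $(M,D_z,W_{v'})$.

For $x\in\{w_1,w_2,w_3,u\}$, let $Z_x$ consist of the part of $D_p$ not sent by $z$ and the part of $D_x$ not sent by $z$ or $p$. Its size is $3+6=9$. The contents of the first newcomers at $z,p,x$ are functions of $(D_z,Z_x,R)$, and they determine $M$. Since $D_z$ is independent of $M$,
$$H(Z_x\mid D_z,R,M)=H(Z_x\mid D_z,R)-H(M\mid D_z,R)\le9-B.$$
The download $D_v$ comes from these four positions $x$ only. It is therefore a function of $D_z$, $R$ and the four variables $Z_x$. Since $H(D_z)\le8$,
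$$H(D_v\mid M,R)\le8+4(9-B). \tag{12}$$

In the last repair, $u$ downloads only from $v$ and $v'$. Applying (2) to the collector $\{u,v,v'\}$ gives $H(M\mid W_{v'},D_v)=0$. Now $W_{v'}$ is independent of $M$, and $H(D_v)\le9$. Hence $H(D_v)\ge B$ and $H(D_v\mid M,W_{v'})\le9-B$. By the independence of $R$,
$$I(D_v;R\mid M)\le I(D_v;R\mid M,W_{v'})\le9-B. \tag{13}$$
Finally, $D_v$ is independent of $M$. Adding (12) and (13) gives
$$B\le H(D_v)=H(D_v\mid M)\le8+5(9-B),$$
so $B\le53/6$. ∎

## VI. Conclusion

In the bandwidth-limited regime, the cut-set bound is the secrecy capacity of every hierarchical DSS against an eavesdropper who reads any $l$ nodes. It is also the capacity of the cluster-restricted model of [1], which has equal racks. In both cases linear exact repair is as good as arbitrary randomized functional repair. The bound can be unachievable without the hierarchy, and also for a cluster-restricted eavesdropper with unequal racks. This paper does not determine the capacity in those two settings, nor when nodes store less than they download.

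## References

[1] B. Choi, J. Sohn, S. W. Yoon and J. Moon, "Secure clustered distributed storage against eavesdroppers," arXiv:1702.07498, 2017.

[2] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[3] S. Pawar, S. El Rouayheb and K. Ramchandran, "Securing dynamic distributed storage systems against eavesdropping and adversarial attacks," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

[4] N. B. Shah, K. V. Rashmi and P. V. Kumar, "Information-theoretically secure regenerating codes for distributed storage," *Proc. IEEE GLOBECOM*, 2011.

[5] K. V. Rashmi, N. B. Shah and P. V. Kumar, "Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[6] J. Sohn, B. Choi, S. W. Yoon and J. Moon, "Capacity of clustered distributed storage," arXiv:1710.02821, 2017.

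[7] J. Sohn, B. Choi and J. Moon, "Explicit constructions of MBR and MSR codes for clustered distributed storage," arXiv:1801.02287, 2018.

[8] B. Choi, J. Sohn, S. W. Yoon and J. Moon, "Secure clustered distributed storage against eavesdropping," *IEEE Trans. Inf. Theory*, vol. 65, no. 11, 2019.

[9] N. Prakash, V. Abdrashitov and M. Médard, "The storage vs repair-bandwidth trade-off for clustered storage systems," arXiv:1701.04909, 2017.

[10] A. S. Rawat, O. O. Koyluoglu, N. Silberstein and S. Vishwanath, "Optimal locally repairable and secure codes for distributed storage systems," arXiv:1210.6954, 2012.

[11] T. Ernvall, S. El Rouayheb, C. Hollanti and H. V. Poor, "Capacity and security of heterogeneous distributed storage systems," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 12, 2013.

[12] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Labs Tech. J.*, vol. 63, no. 10, 1984.

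[13] T. Cui, T. Ho and J. Kliewer, "On secure network coding with nonuniform or restricted wiretap sets," arXiv:0911.0467, 2009.

[14] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

[15] O. Farràs, T. B. Hansen, T. Kaced and C. Padró, "On the information ratio of non-perfect secret sharing schemes," *Algorithmica*, vol. 79, 2017.
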